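# Measuring Re-identification Risk One User at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalization systems release a randomized representation of each of their users. Carey et al. score such a release by the probability of naming the owner of one representation seen in isolation. A real attacker sees all the representations, reasons by elimination, and may be able to check its guesses. We prove that the single-user score controls this attacker too. For every mechanism that samples users independently, and every population size, an attacker who sees the whole release and learns after each guess whether it was right achieves at most 19 times the single-user accuracy. The number of users it re-identifies has a Poisson-type tail. The same holds for attacks with several guesses per representation and for attribute inference. The constant cannot be smaller than 2. The main step is a bound, independent of the population size, on the maximal leakage of a shuffled release about which users are absent from it.

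## 1 Introduction

Anyone who releases user representations would like one number that says how many of them can be traced to their owners. Carey et al. [3] proposed such a number. If user $i$ emits representation $o$ with probability $\mathbf P[i,o]$, let

$$L=\|\mathbf P\|_{\infty,1}=\sum_o\max_i \mathbf P[i,o].$$

The best attacker who sees the representation of one of $n$ users, chosen at random, names that user with probability exactly $L/n$.

**Assessing joint attacks.** Attackers usually hold a whole table of representations. Since each user appears once, evidence about one row changes the odds for the others, and such deductions can cascade. Carey et al. call this the *matching* setting. They show that it can raise the accuracy from $3/4$ to $7/8$, and they bound the expected number of correct matches by the expected number of distinct representations. For a large representation space this bound can be close to $n$ even when $L=1$. So their work does not determine whether a low score certifies that a release is safe.

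We show that it does. No attacker matches more than $19L$ users in expectation, whatever the matrix $\mathbf P$. This remains true when the attacker is told the outcome of each guess before choosing the next.

**Applications.** Every upper bound on random-user accuracy now gives a bound on joint, adaptive attacks. We apply this to local differential privacy and to the model of the Topics API in [3]. The proof also gives a guarantee about membership inference, which [3] lists as outside its scope.

### 1.1 Main contributions

- We prove that the maximal leakage about a set of $k$ absent users is at most $k\log 3+16L$ nats, for every $n$ (Theorem 1).
- We deduce that the number $X$ of users re-identified by any adaptive attacker with one guess per representation satisfies
$$\mathbb E X\le 19L,\qquad \mathbb P(X\ge k)\le e^{16L}\,\frac{(3L)^k}{k!}.$$
Theorem 2 gives these bounds for general lists of candidates.
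- We show that the bound on the mean is tight up to the constant, and the tail bound up to a factor $e^{O(k+L)}$. We also show that $1/2$ is the sharp random-user accuracy below which almost complete matching is impossible (Theorem 3 and Lemma 5).
- We extend the bounds to attackers with partial information when users are independent (Corollary 3).

## 2 Related Work

**Joint de-anonymization.** Matching users jointly is known to outperform matching them separately in experiments [15, 18]. Anonymity metrics based on permanents appear in [1, 8, 13], and Lakshmanan, Ng and Ramesh [13] estimate the number of correct matches heuristically by a sum of reciprocal degrees. Sharp recovery thresholds are known for database alignment and planted matching in homogeneous random models [4, 7]. Our bounds hold for every representation matrix.

**Permutation mixtures.** The comparison between joint and separate decision rules goes back to Hannan and Robbins [10]. For bounded losses, Han and Niles-Weed [9, Corollary 1.7] bound the additive gap by $\sqrt n$ times a factor that depends on the $\chi^2$-diameter of the rows and is exponential in their $\chi^2$-capacity. Liang and Han [14] sharpen this theory, with regret bounds for Gaussian and Poisson models. Our comparison is multiplicative, allows mutually singular rows, and covers tails and feedback.

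**Information theoretic notions of privacy.** The quantity $\log L$ is the min-entropy capacity, or maximal leakage, of $\mathbf P$ [11, 16]. Su, Cheng and Wang [17] show that under pure $\epsilon$-local differential privacy, a given user's shuffled message is found with probability at most $e^\epsilon/n$. Their method uses a component common to all rows, which need not exist here.

**Card guessing.** When all rows are equal, our adaptive attack is card guessing with yes/no feedback [5]. For $m$ copies of each of sufficiently many card types, Diaconis, Graham, He and Spiro [6] proved that the optimal score is $m+o(m)$. Our constant is weaker in that case, but our cards may carry arbitrary independent marks.

**Techniques.** We use Brègman's inequality [2]. In Lemma 3 we describe an exceptional region by a short list of witnesses, an idea borrowed from the container method of Kleitman and Winston [12].

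## 3 Model

We follow the model of [3] and add an interactive setting. Logarithms are natural.

**Representations.** The users are $[n]$, the representation space $\mathcal O$ is finite, and $\mathbf P\in[0,1]^{n\times\mathcal O}$ is row-stochastic. A *release* is generated by drawing a uniform permutation $\pi$ of $[n]$, and then independent representations $O_j\sim\mathbf P[\pi(j),:]$ for the *positions* $j=1,\dots,n$.

**Attack Model.** The attacker knows $\mathbf P$, may randomize, and has unlimited computing power.

- In the *random-user* setting, it sees $O_1$ and guesses $\pi(1)$.
- In the *matching* setting, it sees $O_{1:n}$ and guesses every $\pi(j)$. The guesses need not be distinct.
- In the *interactive* setting, it sees $O_{1:n}$ and adaptively asks questions "is $\pi(j)=i$?", which are answered truthfully.

Interactive attacks are limited by a family $\mathcal C$ of subsets of $[n]$, called *lists*, whose union is $[n]$. For each position, all users proposed for it must lie in a common list. That list need not be chosen in advance. There are three main examples:

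- Singletons allow one guess per position. This includes every matching attack.
- All sets of size $g$ allow $g$ guesses per position.
- The classes of a partition allow one guess of a sensitive attribute of each owner.

**Success Metrics.** Let $\mathrm{Acc}_R^*$ be the optimal success probability in the random-user setting. Let $\mathrm{Acc}_M^*$ be the optimal expected fraction of correct guesses in the matching setting. By [3, Corollary 1 and Lemma 4],

$$L/n=\mathrm{Acc}_R^*\le \mathrm{Acc}_M^*.$$

In the interactive setting, a position is *confirmed* once a question about it is answered yes. We write $X$ for the number of confirmed positions. Define

$$\kappa(o)=\max_{C\in\mathcal C}\sum_{i\in C}\mathbf P[i,o],\qquad L_{\mathcal C}=\sum_o\kappa(o)\ \ge L .$$

An attacker who treats positions separately, trying the best list for each, obtains $\mathbb EX=L_{\mathcal C}$. For singletons, $L_{\mathcal C}=L$.

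## 4 Absent-user Leakage Bounds

We first study a different question: how much does a release reveal about who is missing from it? For $S\subseteq[n]$, let $Q_S$ be the law on $\mathcal O^{n-|S|}$ of a release by the users outside $S$. Define

$$\Lambda_k=\sum_{y\in\mathcal O^{n-k}}\ \max_{|S|=k}Q_S(y).$$

Thus $\log\Lambda_k$ is the maximal leakage about a set of $k$ absent users. The trivial bound is $\Lambda_k\le\binom nk$.

**Theorem 1.** *For every $n$ and every representation matrix,*
$$\sum_{k=0}^n3^{-k}\Lambda_k\le e^{16L}.$$

Brègman's inequality gives this with an extra factor of order $\log(1+n/L)$ in the exponent. To remove that factor, we repeatedly replace the population by a smaller core, at a summable cost.

### 4.1 Reduction to uniform distributions on sets

Let $(\Omega,\nu)$ be a finite measure space. We work with nonnegative symmetric functions on tuples $y=(y_1,\dots,y_r)\in\Omega^r$ of any length $r\ge0$. Write $y_J$ for the entries indexed by $J$, and $y_{-J}$ for the remaining entries. Define

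$$\|f\|=\sum_{r\ge0}\frac1{r!}\int_{\Omega^r}f\,d\nu^r,\qquad (f*g)(y)=\sum_{J\subseteq[r]}f(y_J)\,g(y_{-J}).$$

The product $*$ is commutative, associative and monotone, and $\|f*g\|=\|f\|\,\|g\|$. Its unit $\iota$ is the indicator of the empty tuple. We write $\prod^*$ for iterated products.

A function $p$ on $\Omega$ is viewed as supported on tuples of length one, so
$$(f*p)(y)=\sum_jp(y_j)f(y_{-j}).$$
We will also use that the function $y\mapsto\prod_j\lambda(y_j)$ has norm $\exp\int\lambda\,d\nu$.

Given probability densities $(p_i)_{i\in U}$ and $z>0$, put

$$Z_U={\prod_{i\in U}}^{\!*}\,p_i,\qquad \mu_{U,z}=\max_{S\subseteq U}z^{|S|}Z_{U\setminus S},\qquad G_z(U)=\|\mu_{U,z}\|\ \ge 1.$$

On tuples of length $|U|$, the value $Z_U(y)$ is the permanent of $(p_i(y_j))_{i,j}$. On other tuples it is zero. For the rows of $\mathbf P$ with counting measure, $Z_{[n]\setminus S}=(n-|S|)!\,Q_S$. Hence

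$$G_z([n])=\sum_kz^k\Lambda_k. \tag{1}$$

We call the family a *set system* if $p_i=\mathbf 1_{B_i}$ for sets with $\nu(B_i)=1$. In that case we write $d_U=\sum_{i\in U}\mathbf 1_{B_i}$. The usual rejection-sampling construction reduces every family to a set system.

**Lemma 1.** *For densities $(p_i)_{i\in U}$, there is a set system indexed by $U$, on a space of total mass $\int\max_ip_i\,d\nu$, whose value of $G_z$ is at least as large for every $z$.*

*Proof.* Give $\{(t,u):0<u\le\max_ip_i(t)\}$ the product of $\nu$ and Lebesgue measure, and let $B_i=\{(t,u):0<u\le p_i(t)\}$. Each original $Z_{U\setminus S}$ is the integral of the new one over the $u$-coordinates. A maximum of integrals is at most the integral of the maximum. ∎

### 4.2 A bound with a logarithmic loss

Brègman's inequality [2] states that a square $0/1$ matrix with positive row sums $d_1,\dots,d_r$ has permanent at most $\prod_j(d_j!)^{1/d_j}$. Let

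$$b(u)=2+\tfrac12\log(1+u).$$

**Lemma 2.** *Let $z\le1/e$. For a set system with $\nu(\Omega)\le\ell$, put $\lambda=d_U+b(d_U)$. Then*

$$\mu_{U,z}(y)\le e^{-|U|}\prod_j\lambda(y_j),\qquad \int(\lambda-d_U)\,d\nu\le \ell\, b(|U|/\ell). \tag{2}$$

*Consequently, any densities with $\int\max_ip_i\,d\nu\le\ell$ satisfy $\log G_z(U)\le\ell\, b(|U|/\ell)$.*

*Proof.* For $d\ge1$, let $a=1+\frac12\log d$, so that $a\le\sqrt d$. From $d!\le e\sqrt d\,(d/e)^d$ and $e^v\le1+v+v^2$ on $[0,1]$, we get

$$e\,(d!)^{1/d}\le d\,e^{a/d}\le d+a+a^2/d\le d+b(d).$$

The right side increases with $d$. Brègman's inequality therefore gives
$$Z_{U\setminus S}(y)\le e^{|S|-|U|}\prod_j\lambda(y_j).$$
Multiplying by $z^{|S|}\le e^{-|S|}$ proves the first bound in (2).

For the second, enlarge $\Omega$ to mass exactly $\ell$. Then apply Jensen's inequality to the positive concave function $b$, using $\int d_U\,d\nu=|U|$. The last claim follows from Lemma 1 by taking norms in (2). ∎

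### 4.3 Reduction to a small core

The next lemma is the main step. Suppose that a user outside the core is absent. That user can take over a representation emitted by a core user, who then appears absent instead. This exchange loses little unless the core has emitted unusually few suitable representations. We record each such failure. Many failures are very unlikely, and a few failures occupy a region so small that Lemma 2 suffices there.

**Lemma 3.** *Consider a set system indexed by $U$ with $\nu(\Omega)=L$, and an integer $x\ge10$. There is $A\subseteq U$ with $|A|\le x^6L$ such that, for every $z\le1/e$,*

$$\log G_{(1-3/x)z}(U)\le\log G_z(A)+\frac{b(x^6)}{x}\,L+\frac32\,e^{-x/2}\,|U|.$$

*Proof.* Write $z'=(1-3/x)z$ and $s=e^{-x/2}$.

*Step 1: choosing the core.* Start with $A=\emptyset$. While some $i\in U\setminus A$ satisfies
$$\nu(B_i\cap\{d_A<x^5\})>1/x,$$
add it to $A$. Each addition increases $\int\min(d_A,x^5)\,d\nu$ by more than $1/x$. This integral is at most $x^5L$, so $|A|\le x^6L$.

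Fix a linear order on $V=U\setminus A$. For $i\in V$, the set $B_i'=B_i\cap\{d_A\ge x^5\}$ has measure at least $1-1/x$.

Let $\mu=\mu_{A,z}$. Expanding a permanent along the entry $y_j$ gives

$$z^{|S|+1}Z_{A\setminus S}(y)=\sum_{l\in A\setminus S:\ y_j\in B_l}z^{|S|+1}Z_{A\setminus(S\cup\{l\})}(y_{-j}).$$

Each summand is at most $\mu(y_{-j})$. Maximizing over $S$ yields

$$z\,\mu(y)\le d_A(y_j)\,\mu(y_{-j}). \tag{3}$$

*Step 2: moving absences into the core.* A set $F\subseteq V$ will record the failures. For $i\in V$, define

$$H_i^F=\bigcup_{l\in F,\ l<i}B_l',\qquad K_i^F=B_i'\setminus H_i^F,\qquad c_i^F(y)=\sum_{j:\ y_j\in K_i^F}\frac1{d_A(y_j)}.$$

Let $E_i^F=B_i'\cap H_i^F$ if this set has measure at least $1/x$, and let $E_i^F=\emptyset$ otherwise. Put

$$\gamma_i^F=\nu(E_i^F),\qquad h_i^F=\mathbf 1_{B_i\setminus E_i^F}+z\gamma_i^F\,\iota .$$

All these objects depend only on the elements of $F$ smaller than $i$. Moreover,

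$$\nu(K_i^F)+\gamma_i^F\ge1-2/x. \tag{4}$$

Finally, define

$$g_F(y)=\mu(y)\cdot\mathbf 1\{c_l^F(y)<\nu(K_l^F)-1/x\ \text{ for all }l\in F\}.$$

In particular $g_\emptyset=\mu$. Deleting an entry of $y$ cannot increase any $c_l^F$, so $g_F$ also satisfies (3). Since $K_i^F\subseteq B_i\setminus E_i^F$, it follows that

$$(g_F*h_i^F)(y)\ \ge\sum_{j:\ y_j\in K_i^F}g_F(y_{-j})+z\gamma_i^Fg_F(y)\ \ge\ z\big(c_i^F(y)+\gamma_i^F\big)g_F(y).$$

Suppose that $i$ exceeds every element of $F$. If $c_i^F(y)\ge\nu(K_i^F)-1/x$, the right side is at least $z'g_F(y)$ by (4). Otherwise $g_{F\cup\{i\}}(y)=g_F(y)$. In both cases,

$$z'g_F\le g_{F\cup\{i\}}+g_F*h_i^F.$$

Applying this to the elements of a set $R\subseteq V$ in increasing order gives

$$(z')^{|R|}\mu\le\sum_{F\subseteq R}g_F*{\prod_{i\in R\setminus F}}^{\!\!*}\ h_i^F. \tag{5}$$

Now let $S\subseteq U$ and $R=S\cap V$. Since $z'\le z$,
$$(z')^{|S|}Z_{U\setminus S}\le(z')^{|R|}\,\mu*Z_{V\setminus R}.$$
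By (5), this is at most $\sum_{F\subseteq V}g_F*\rho_F$, where

$$\rho_F=\max_{T\subseteq V\setminus F}\ \Big(Z_{V\setminus(F\cup T)}*{\prod_{i\in T}}^{\!*}\,h_i^F\Big).$$

That sum does not depend on $S$. Hence

$$G_{z'}(U)\le\sum_{F\subseteq V}\|g_F\|\,\|\rho_F\|. \tag{6}$$

In the next two steps we fix $F$ and drop the superscripts. Write $f=|F|$ and $H=\bigcup_{l\in F}B_l'$, so that $\nu(H)\le f$.

*Step 3: the cost of the exceptional region.* We claim that

$$\log\|\rho_F\|\le(2x+x^2/4)f+s|U|/2. \tag{7}$$

If $f=0$, then $\rho_F=Z_V$ has norm one. Assume $f\ge1$. Let $r_i=\mathbf 1_{B_i\setminus E_i}$. When $\gamma_i>0$, let $q_i=\mathbf 1_{E_i}/\gamma_i$, which is a probability density bounded by $x\mathbf 1_H$. Then

$$\mathbf 1_{B_i}=r_i+\gamma_iq_i,\qquad h_i=r_i+\gamma_i\,z\iota,$$

where the second terms are omitted if $\gamma_i=0$.

Expand the product in the definition of $\rho_F$ according to the set $I\subseteq V\setminus F$ of factors that contribute their second term. For a given $T$, the summand indexed by $I$ is

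$$\Big(\prod_{i\in I}\gamma_i\Big)\Big({\prod_{i\in V\setminus(F\cup I)}}^{\!\!\!\!\!*}\ \ r_i\Big)*\Big(z^{|I\cap T|}{\prod_{i\in I\setminus T}}^{\!\!*}\ q_i\Big).$$

The last factor is at most the function $\mu_{I,z}$ formed from the densities $q_i$, which does not depend on $T$. By Lemma 2 with $\ell=xf$, this function has norm at most $\exp\big(xf\,b(|U|/(xf))\big)$. The remaining factors have norm
$$\prod_{i\in I}\gamma_i\prod_{i\in V\setminus(F\cup I)}(1-\gamma_i),$$
and these numbers sum to one over $I$. Thus $\log\|\rho_F\|\le xf\,b(|U|/(xf))$.

Since $1+u\le(1+su)/s$, we have $\log(1+u)\le x/2+su$. This proves (7).

*Step 4: failures are unlikely.* The sets $K_l$, for $l\in F$, partition $H$. Let $w=1/d_A$ on $H$ and $w=0$ elsewhere. Whenever $g_F(y)>0$,

$$\sum_jw(y_j)\le\nu(H)-f/x.$$

Let $\lambda=d_A+b(d_A)$ and $\theta=x^4$. By (2),

$$g_F(y)\le e^{\theta(\nu(H)-f/x)}\,e^{-|A|}\prod_j\lambda(y_j)e^{-\theta w(y_j)}.$$

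We take norms, using $\int d_A\,d\nu=|A|$ and

$$\lambda e^{-\theta w}\le(\lambda-d_A)+d_A\big(1-\theta w+\theta^2w^2/2\big).$$

The terms $\theta\nu(H)$ cancel. Since $d_A\ge x^5$ on $H$, we obtain

$$\log\|g_F\|\le Lb(x^6)-\frac{\theta f}{x}+\frac{\theta^2f}{2x^5}=Lb(x^6)-\frac{x^3f}2.$$

We also have $\|g_F\|\le G_z(A)$ and $G_z(A)\ge1$. Writing $\|g_F\|=\|g_F\|^{1-1/x}\|g_F\|^{1/x}$ therefore gives

$$\|g_F\|\le G_z(A)\exp\Big(\frac{b(x^6)}xL-\frac{x^2f}2\Big). \tag{8}$$

*Step 5: summing.* For $x\ge10$ we have $2x+x^2/4-x^2/2\le-x/2$. Substituting (7) and (8) into (6) gives

$$G_{z'}(U)\le G_z(A)\exp\Big(\frac{b(x^6)}xL+\frac{s|U|}2\Big)\sum_{F\subseteq V}s^{|F|}.$$

The last sum equals $(1+s)^{|V|}\le e^{s|U|}$. ∎

### 4.4 Proof of Theorem 1

By (1) and Lemma 1, it suffices to bound $G_{1/3}([n])$ for a set system with $\nu(\Omega)=L$.

Let $x_j=80\cdot2^j$, and choose $J\ge0$ with $n\le x_J^6L$. Put $U_J=[n]$. For $j=J-1,\dots,0$, let $U_j\subseteq U_{j+1}$ be the core given by Lemma 3 with $x=x_j$. Then $|U_j|\le x_j^6L$ for every $j$.

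Put $z_0=1/e$ and $z_{j+1}=(1-3/x_j)z_j$. Then $z_J\ge(1-6/80)/e>1/3$. Apply Lemma 3 at each level and Lemma 2 to $U_0$. Since $G_z$ increases with $z$,

$$\frac{\log G_{1/3}([n])}{L}\le b(80^6)+\sum_{j\ge0}\frac{b(x_j^6)}{x_j}+\frac32\sum_{j\ge0}(2x_j)^6e^{-x_j/2}.$$

We have $b(x_j^6)\le15.15+2.08j$. So the first term is at most $15.15$, and the first sum is at most $(30.3+4.16)/80<0.44$. The last sum begins with $160^6e^{-40}<10^{-4}$, and its successive ratios are at most $64e^{-40}$. The total is less than $16$. ∎

## 5 Matching Model Accuracy Bounds

We now connect absent users to re-identified users. Removing $k$ confirmed positions leaves a release with $k$ absent users. The transcript of the attack tells us who they are, so we need no union bound over the $\binom nk$ sets of users.

**Lemma 4.** *Every interactive attacker satisfies $\mathbb P(X\ge k)\le\Lambda_kL_{\mathcal C}^k/k!$ for $0\le k\le n$.*

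*Proof.* By conditioning on its randomness, assume that the attacker is deterministic. We may also assume that it never repeats a question, never asks about a confirmed position, and stops once it has $k$ confirmations.

Fix $o\in\mathcal O^n$ and a set $J$ of $k$ positions. Run the attacker on $o$ against every permutation, and keep the runs whose final set of confirmed positions is $J$. Their transcripts form a tree. Each leaf determines an injection $\sigma:J\to[n]$, namely the confirmed owners. We claim that

$$\sum_{\text{leaves}}\ \prod_{j\in J}\mathbf P[\sigma(j),o_j]\le\prod_{j\in J}\kappa(o_j). \tag{9}$$

Give each node the weight $\prod_{j\in J}\phi_j$, defined as follows. If $j$ has been confirmed as user $i$, let $\phi_j=\mathbf P[i,o_j]$. Otherwise, let $R_j$ be the set of users rejected for $j$ so far, and let

$$\phi_j=\max_{C\in\mathcal C:\ C\supseteq R_j}\ \sum_{l\in C\setminus R_j}\mathbf P[l,o_j].$$

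A question about a position outside $J$ has only the child "no", which has the same weight. For a question $(j,i)$ with $j\in J$, the two possible new values of $\phi_j$ sum to

$$\max_{C\in\mathcal C:\ C\supseteq R_j\cup\{i\}}\ \sum_{l\in C\setminus R_j}\mathbf P[l,o_j]\ \le\ \phi_j .$$

So the total weight of the leaves is at most the weight of the root, which is (9).

For every injection $\sigma:J\to[n]$,

$$\mathbb P(O_{1:n}=o,\ \pi|_J=\sigma)=\frac{(n-k)!}{n!}\ Q_{\sigma(J)}(o_{-J})\prod_{j\in J}\mathbf P[\sigma(j),o_j].$$

Reaching a leaf implies $\pi|_J=\sigma$. By (9), the probability that $O_{1:n}=o$ and the confirmed set is $J$ is thus at most

$$\frac{(n-k)!}{n!}\ \max_{|S|=k}Q_S(o_{-J})\prod_{j\in J}\kappa(o_j).$$

Summing over $o$ and over the $\binom nk$ sets $J$ proves the lemma. ∎

Combining this with Theorem 1 gives our main result.

**Theorem 2.** *For every representation matrix, every family of lists and every interactive attacker,*

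$$\mathbb EX\le19L_{\mathcal C},\qquad \mathbb P(X\ge k)\le e^{16L}\,\frac{(3L_{\mathcal C})^k}{k!}\quad(k=0,1,2,\dots).$$

*In particular,*

$$\mathrm{Acc}_R^*\le\mathrm{Acc}_M^*\le19\,\mathrm{Acc}_R^*.$$

*For every $\beta\in(0,1)$, we also have $X<23L_{\mathcal C}+\log(1/\beta)$ with probability at least $1-\beta$.*

*Proof.* Theorem 1 gives $\Lambda_k\le3^ke^{16L}$, and Lemma 4 then gives the tail bound.

For the mean, let $\psi(u)=u\log\frac{u}{3eL_{\mathcal C}}$, with $\psi(0)=0$. This function is convex. Using $k!\ge(k/e)^k$, Lemma 4 and Theorem 1,

$$\mathbb E\,e^{\psi(X)}\le\sum_k\mathbb P(X=k)\frac{k!}{(3L_{\mathcal C})^k}\le\sum_k3^{-k}\Lambda_k\le e^{16L}.$$

Jensen's inequality gives $\psi(\mathbb EX)\le16L\le16L_{\mathcal C}$. Since $19\log\frac{19}{3e}>16$, this forces $\mathbb EX\le19L_{\mathcal C}$. Singleton lists give the bound on $\mathrm{Acc}_M^*$.

Finally, $23>3e^2$. So for $k\ge23L_{\mathcal C}$ the tail bound is at most $e^{16L-k}$, which proves the last claim. ∎

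### 5.1 Tightness of the comparison

Take $L$ groups of $d$ users, where each group always emits its own symbol. If the attacker guesses a bijection within each group, then $X$ converges in law to a Poisson variable of mean $L$ as $d\to\infty$. So the tail bound is tight up to a factor $e^{O(k+L)}$.

In the same example, $\Lambda_k=\binom{L+k-1}{k}$ for $k\le d$, and the sum in Theorem 1 tends to $(3/2)^L$. Its exponent must therefore grow linearly in $L$.

The gap exhibited in [3] is $7/6$. Elimination can in fact double the accuracy.

**Lemma 5.** *For $n\ge3$ there is a matrix with $\mathrm{Acc}_R^*=1/2$ and $\mathrm{Acc}_M^*=1-O(n^{-1/2})$.*

*Proof.* User $i$ emits the unordered pair $\{i,\tau(i)\}$, where $\tau(i)$ is a uniformly random other user. Then $L=\binom n2/(n-1)=n/2$.

The release is a multigraph in which every component has exactly one cycle. An edge outside the cycles belongs to its endpoint farther from the cycle, so the attacker matches all such edges correctly. A given user lies on a cycle of length $r\ge2$ with probability

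$$\frac1{n-1}\prod_{a=0}^{r-2}\Big(1-\frac a{n-1}\Big)\le\frac{e^{-(r-2)^2/(2n)}}{n-1}.$$

The sum over $r$ is $O(n^{-1/2})$. ∎

The value $1/2$ in this example cannot be lowered. The following inequality, proved in the Appendix, shows this and also covers the range $1/19\le\mathrm{Acc}_R^*<1/2$.

**Theorem 3.** *Every representation matrix satisfies $\mathrm{Acc}_M^*\le(2\,\mathrm{Acc}_R^*)^{1/4}$.*

## 6 Relation to Other Privacy Notions

### 6.1 Local differential privacy

An $(\epsilon,\delta)$-locally differentially private mechanism satisfies $L\le e^\epsilon+\min(n,|\mathcal O|)\delta$ [3, Lemma 6]. Theorem 2 turns this random-user guarantee into one for the whole release.

**Corollary 1.** *Against such a mechanism, an interactive attacker with $g$ guesses per position satisfies*
$$\mathbb EX\le19g\big(e^\epsilon+\min(n,|\mathcal O|)\delta\big).$$

*Proof.* For lists of size $g$, we have $L_{\mathcal C}\le gL$. ∎

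### 6.2 Membership inference

Low random-user risk also limits how many absent users an attacker can name.

**Corollary 2.** *Suppose that a uniformly random set $S$ of $k$ users is absent. An attacker sees the release and outputs a set $\widehat S$ of $k$ users. For every integer $0\le h\le k$,*
$$\mathbb P(|S\cap\widehat S|\ge h)\le6^ke^{16L}(k/n)^h.$$

*Proof.* For a fixed $\widehat S$, the fraction of sets $S$ with $|S\cap\widehat S|\ge h$ is at most $\binom kh(k/n)^h\le2^k(k/n)^h$. Bounding each $Q_S(y)$ by its maximum over $S$ shows that seeing the release multiplies this bound by at most $\Lambda_k$. Now apply Theorem 1. ∎

## 7 Case Study: The Topics API

In the model of [3], the matrix $\mathbf P$ of users' topic distributions is random and hidden. Website 1 holds a labeled sample $W_i\sim\mathbf P[i,:]$ for each user. Website 2 obtains fresh samples and tries to link them to the first set. The analysis in [3] treats one visitor to website 2 at a time, whereas colluding sites can match all their visitors together.

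**Corollary 3.** *Suppose that the rows of $\mathbf P$ are independent. Let $\alpha(W)$ be the optimal partial-information random-user accuracy, conditional on $W$. Any interactive attacker who knows $W$, sees the whole release and has one guess per position satisfies*
$$\mathbb E[X/n\mid W]\le19\,\alpha(W).$$
*The tail bounds of Theorem 2 hold conditionally on $W$, with $L=L_{\mathcal C}=n\alpha(W)$.*

*Proof.* The rows remain independent given $W$. Conditionally on $W$, the permutation and the release therefore follow the model of Section 3 with matrix $\overline{\mathbf P}=\mathbb E[\mathbf P\mid W]$. By [3, Lemma 2], $\|\overline{\mathbf P}\|_{\infty,1}=n\alpha(W)$. Apply Theorem 2 to $\overline{\mathbf P}$. ∎

The Topics model of [3] has independent rows, so the corollary applies for any number of epochs. It does not need that model's further assumptions of identically distributed users and independence over time.

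## 8 Discussion and Limitations

**The constant.** We have determined the worst-case ratio of matching to random-user accuracy only up to a constant: it lies between $2$ and $19$. We conjecture that it is $2$ when there is no feedback.

**Theoretical limitations.** Two features of the model cannot be dropped.

- *Independent sampling.* Suppose that user $i$ emits $i+R$ modulo $n+1$, for one shared uniform $R$. Then $L=1$, but the release determines $R$ and hence every identity.
- *Yes/no feedback.* Suppose that the true owner is revealed after every guess. Then even identical rows allow $1+\frac12+\dots+\frac1n$ correct guesses in expectation [5].

We also limit the questions asked about each position. We do not obtain a constant-factor comparison for a total budget that the attacker may distribute freely.

**Applicability of the framework.** The closed-world assumption of [3] remains, so the attacker's side information must be included in the model. Our bounds concern the number of re-identified users, and particular users may be far more exposed than the average. They also require an upper bound on the *optimal* random-user accuracy, which the measured accuracy of a particular attack does not provide.

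## Appendix A: Proof of Theorem 3

The construction of Lemma 1 adds a coordinate to each representation and preserves $L$. The attacker can ignore that coordinate, so it suffices to treat a set system with $\nu(\Omega)=L$. Write $Z=Z_{[n]}$ and $Z^{i}=Z_{[n]\setminus\{i\}}$.

Let $M_i=\mathbb P(\pi(1)=i\mid O_{1:n})$. By symmetry of the positions, $\mathrm{Acc}_M^*=\mathbb E\max_iM_i$. Hence

$$\eta:=\mathbb E\,M_{\pi(1)}=\mathbb E\sum_iM_i^2\ge(\mathrm{Acc}_M^*)^2 .$$

For user $i$, let $v$ be a release by the other users, and let $\omega,\omega'$ be independent uniform points of $B_i$. Put $a_i(\omega,v)=Z^i(v)/Z(\omega,v)\in[0,1]$. This is the posterior probability that $i$ owns $\omega$, so $\eta=\frac1n\sum_i\mathbb E\,a_i(\omega,v)$. By independence and Jensen's inequality,

$$\Gamma:=\sum_i\mathbb E\min\{a_i(\omega,v),a_i(\omega',v)\}\ge\sum_i\mathbb E\big[a_i(\omega,v)\,a_i(\omega',v)\big]\ge n\eta^2.$$

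It remains to prove $\Gamma\le2L$.

For $y\in\Omega^{n+1}$, define
$$D_i=\{s:y_s\in B_i\},\qquad N_s=Z(y_{-s}),\qquad N^i_{st}=Z^i(y_{-\{s,t\}})\quad(s\ne t),$$
and set $N^i_{ss}=0$. These numbers count matchings, and $N_s=\sum_{t\in D_i}N^i_{st}$ for every $i$. Symmetrizing over positions, with $0/0=0$, gives

$$\Gamma=\frac1{(n+1)!}\int\sum_i\sum_{s,t\in D_i}\frac{(N^i_{st})^2}{\max(N_s,N_t)}\,d\nu^{n+1},\qquad L=\frac1{(n+1)!}\int\sum_tN_t\,d\nu^{n+1}.$$

We compare the integrands. Both vanish unless some $N_r$ is positive, so fix such an $r$. The standard alternating-path argument gives

$$N^i_{st}N^i_{ru}\le N^i_{rs}N^i_{tu}+N^i_{rt}N^i_{su}. \tag{10}$$

To check (10), first suppose that two indices coincide. Then the left side is zero or equals a term on the right. Otherwise, take two matchings of the users other than $i$, the first missing positions $s,t$ and the second missing $r,u$. In their union, the alternating path from $r$ ends at $s$ or at $t$. Exchanging the matchings along this path gives a pair counted on the right. The exchange is reversible, which proves (10).

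Summing (10) over $u\in D_i$ gives
$$N^i_{st}N_r\le N^i_{rs}N_t+N^i_{rt}N_s.$$
Put $f_{ti}=\mathbf 1\{t\in D_i\}N^i_{rt}/N_r$. This is the probability that $t$ is matched to $i$ in a uniformly random matching of all users that misses $r$. In particular, $\sum_if_{ti}\le1$. For $s,t\in D_i$, the last inequality yields $N^i_{st}\le(f_{si}+f_{ti})\max(N_s,N_t)$. Therefore

$$\sum_i\sum_{s,t\in D_i}\frac{(N^i_{st})^2}{\max(N_s,N_t)}\le\sum_i\sum_{s,t\in D_i}N^i_{st}(f_{si}+f_{ti})=2\sum_{t,i}f_{ti}N_t\le2\sum_tN_t .$$

Thus $n(\mathrm{Acc}_M^*)^4\le\Gamma\le2L$. ∎
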